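\documentclass[a4paper]{article}
\usepackage[margin=.95in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\newcommand{\step}[2]{\par\medskip\noindent\textbf{#1:} #2\par\nopagebreak\noindent\ignorespaces}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}_1}
\newcommand{\xxi}{\boldsymbol{\xi}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}^{m-1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
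\newcommand{\cM}{\mathcal{M}}
\newcommand{\rid}{\mathscr{R}}
\newcommand{\drid}{\mathscr{R}^{\dagger}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Neural Network Reconstructs Every Locally Integrable Function\\ Unless Its Activation Function is an Exponential Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a neural network reproduces a function exactly through the dual ridgelet transform.
Sonoda and Murata stated a pointwise reconstruction formula for tempered activation functions and for integrable targets with integrable Fourier transforms, and left the non-tempered case open.
We classify all distributions.
Every continuous function can be reconstructed if and only if the activation function is not an exponential polynomial.
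In that case, ridgelets that vary with the scale recover every locally integrable function, of any growth, at its Lebesgue points.
The targets of Sonoda and Murata can be reconstructed if and only if the activation function is not an exponential polynomial without a nonzero real frequency.
For a fixed ridgelet, we show that their formula can diverge everywhere, and we find the exact order of Riesz summation that gives almost everywhere convergence on $L^p$, for all $1\le p<\infty$ and including the endpoints.
\end{abstract}

\section{Introduction}
A neural network with an activation function $\eta$ is a finite sum $\sum_j c_j\,\eta(\ba_j\cdot\xx-b_j)$ on $\RR^m$.
Its continuous counterpart is the \emph{dual ridgelet transform}
\begin{align}
\drid_\eta\TT(\xx)=\int_{\RR^m}\int_\RR \TT(\ba,b)\,\eta(\ba\cdot\xx-b)\dd b\,\frac{\dd\ba}{\|\ba\|},
\end{align}
and the usual choice of $\TT$ for a target $f$ is the \emph{ridgelet transform} \cite{Murata,Candes,Rubin98}
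\begin{align}
\rid_\psi f(\ba,b)=\|\ba\|\int_{\RR^m}f(\yy)\,\overline{\psi(\ba\cdot\yy-b)}\dd\yy.
\end{align}
The main theorem of Sonoda and Murata \cite[Th.~5.6]{SM} asserts that
\begin{align}
\drid_\eta\rid_\psi f=K_{\psi,\eta}\,f\quad\text{a.e.}\label{eq:SM}
\end{align}
if $f$ and $\widehat f$ are integrable, $\eta$ is a tempered distribution, and the constant $K_{\psi,\eta}$ in \eqref{eq:K} is finite and nonzero.
They also give an $L^2$ version for pairs that are ``admissibly decomposable'' \cite[Th.~5.11]{SM}, and they single out non-tempered $\eta$ as a difficult extension.

Here we remove the growth condition on $\eta$ and both integrability conditions on $f$, and we identify all activation functions for which this is impossible.
Table~\ref{tab:types} shows the result.

\begin{table}[h]
\centering
\caption{The three types of activation functions. The last two columns tell whether every target in the class is a dual ridgelet transform at every point (\S~\ref{sec:all}).}\label{tab:types}
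\small
\begin{tabular}{lllcc}
\toprule
type & activation function & examples & $f,\widehat f\in L^1$ & $f$ continuous\\
\midrule
I & not an exponential polynomial & ReLU, $\delta$, $e^{|z|}$, $e^{z^2}$ & yes & yes\\
II & exponential polynomial with & $\cos z$, $z\sin z$, $\cos z+e^z$ & yes & no\\
 & a nonzero real frequency & & & \\
III & any other exponential polynomial & polynomials, $e^z$, $e^z\cos z$ & no & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Approximation and Exact Representation}
By the theorem of Leshno et al.~\cite{Leshno}, finite networks with a continuous non-polynomial $\eta$ are dense in the continuous functions on compact sets; see \cite{Pinkus}.
Density does not imply a reconstruction formula, as $\eta=e^z$ will show.
From this theory we borrow the device of producing polynomials by letting $\ba\to0$ \cite{Leshno,Hornik,Mhaskar}.

The later extensions of \eqref{eq:SM} known to us all keep $\eta$ tempered.
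Sonoda, Ishikawa and Ikeda \cite{Ghosts} develop a Hilbert space theory for $\eta$ in weighted Sobolev spaces $\jb{\cdot}^tH^s$.
Neufeld and Schmocker \cite{NS} use the formula on non-compact domains, and Sonoda et al.~\cite{Infinite} treat infinite-dimensional inputs.

\subsection{Convergence of the Reconstruction Formula}
Rubin \cite{Rubin98,Rubin04} writes the truncated reconstruction integral as a convolution, and so do we.
He obtains norm and almost everywhere convergence on $L^p$ for $p<m/(m-1)$, and Izuki et al.~\cite{Izuki} extend this to Banach lattices.
These results rest on a convolution kernel with an integrable decreasing majorant.
For a general tempered $\eta$ the kernel need not even tend to zero.
Summability methods have been applied to wavelet inversion by Weisz \cite{Weisz}.

\subsection{Radial Multipliers}
For a fixed ridgelet we reduce the problem to maximal operators of radial multipliers with Sobolev regularity.
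These were studied by Carbery \cite{Carbery} and by Dappa and Trebels \cite{DT}; the survey \cite{LRS} explains their connection with Stein's square function.
The use of trace inequalities for $p\ge2$ is due to Carbery, Rubio de Francia and Vega \cite{CRV}, with endpoint refinements by Lee and Seeger \cite{LS}.
Our weak type argument for $1<p<2$ follows the method of Fefferman \cite{Fefferman}.
We claim no novelty for the multiplier estimates with $p>1$, and prove them to make the paper self-contained.
We know no reference for the endpoint estimate at $p=1$.

\subsection{Our Goal}
We seek necessary and sufficient conditions in two settings.
In the first, $\eta$ is any distribution and $\TT$ is free (Theorems~\ref{thm:I} and~\ref{thm:exp}).
In the second, $\eta$ is tempered and $\TT=\rid_\psi f$ as in \eqref{eq:SM} (Theorem~\ref{thm:index}).

\section{Preliminaries}
\subsection{Notations}
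We write $\cD,\cS,\cD',\cS'$ for the usual test functions and distributions, and $\cS_0$ for the functions in $\cS(\RR)$ all of whose moments vanish.
The Fourier transform is $\widehat f(\xxi)=\int f(\xx)e^{-i\xx\cdot\xxi}\dd\xx$, and the \emph{spectrum} of $f$ is the support of $\widehat f$.
Let $\cX$ be the Banach space of continuous $f$ with $\|f\|_1+\|\widehat f\|_1<\infty$.

The open ball of radius $R$ about $0$ is $B_R$, the first unit vector is $\be$, and $1/p+1/p'=1$.
We set $\jb{\xx}=(1+\|\xx\|^2)^{1/2}$ and $\widetilde\psi(z)=\psi(-z)$, and we norm the Sobolev space $H^s$ by $\|\widehat g\|_{H^s}=\|\jb{\cdot}^sg\|_2$.
The dilates of a kernel $k$ on $\RR^m$ are $k_A(\xx)=A^mk(A\xx)$.
The sign $\lesssim$ hides a constant factor.

\subsection{Classes of Activation Functions}
An \emph{exponential polynomial} is a finite sum $\sum_\zeta q_\zeta(z)e^{i\zeta z}$ with distinct $\zeta\in\CC$, called its \emph{frequencies}, and nonzero polynomials $q_\zeta$.
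These are exactly the distributions annihilated by a nonzero differential operator with constant coefficients.
Table~\ref{tab:types} divides $\cD'(\RR)$ into types I, II and III.

We grade the tempered distributions by the increasing family
\begin{align}
\cW_t:=\{\eta\in\cS'(\RR)\mid \jb{\cdot}^{-t}(\varphi*\eta)\in L^2\text{ for every }\varphi\in\cS_0\},\quad t\in\RR.
\end{align}
This class contains $\jb{\cdot}^tH^s$ for all $s$. More examples are given in \S~\ref{sec:examples}.

\subsection{Real Analysis}\label{sec:tools}
The following facts are standard.
\begin{enumerate}
\item[(R1)] If $s\ge0$ and $M$ is supported in a fixed compact subset of $(0,\infty)$, then the $H^s(\RR^m)$ norms of $M(\|\xxi\|)$ and $M(\|\xxi\|^2)$ are comparable to $\|M\|_{H^s(\RR)}$.
\item[(R2)] (Calder\'on--Zygmund \cite[Ch.~I]{Stein}) For $f\in L^p$ there are disjoint dyadic cubes $Q$ such that $|f|\le1$ a.e.\ off their union, $\int_Q|f|^p\le2^m|Q|$, and $\sum|Q|\le\|f\|_p^p$.
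\item[(R3)] (Sobolev \cite[Ch.~V]{Stein}) If $1<p<2$ and $\sigma=m(1/p-1/2)$, then $\int\|\xxi\|^{-2\sigma}|\widehat f|^2\dd\xxi\lesssim\|f\|_p^2$.
\item[(R4)] (Banach's principle \cite[Ch.~1]{Garsia}) Let $U_n$ be bounded operators from a Banach space to $L^\infty(B_R)$. If $\sup_n|U_nf|<\infty$ a.e.\ for each $f$, then $\sup_n|U_nf|\to0$ in measure as $\|f\|\to0$.
\end{enumerate}

\section{Ridgelet Transform and Its Truncations}
\subsection{Definitions}
\begin{dfn}[Dual Ridgelet Transform]\label{dfn:dual}
Let $\eta\in\cD'(\RR)$. Suppose that $\TT(\ba,\cdot)$ belongs to $\cD(\RR)$ for each $\ba\ne0$, or to $\cS(\RR)$ if $\eta$ is tempered, and put $F_\ba(\xx):=(\TT(\ba,\cdot)*\eta)(\ba\cdot\xx)$.
We call $\TT$ a \emph{coefficient} if $F_\ba(\xx)$ is jointly measurable and $\ba\mapsto\sup_{B_R}|F_\ba|$ is locally integrable on $\RR^m\setminus\{0\}$ for each $R$. We set
\begin{align}
D_{\rho,A}\TT(\xx):=\int_{\rho\le\|\ba\|\le A}F_\ba(\xx)\frac{\dd\ba}{\|\ba\|},\qquad
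\drid_\eta\TT(\xx):=\lim_{\rho\to0,\ A\to\infty}D_{\rho,A}\TT(\xx).
\end{align}
A function $f$ is \emph{represented} on a set if some coefficient satisfies $\drid_\eta\TT=f$ at every point of that set.
\end{dfn}
This is the limit used in \cite[Def.~4.4]{SM}, written in Cartesian coordinates.

For $(\psi,\eta)$ in $\cD\times\cD'$ or $\cS\times\cS'$, we call the smooth function $\Phi:=\overline{\widetilde\psi}*\eta$ the \emph{profile} of $\psi$.
If $f\in L^1$ has compact support, then
\begin{align}
\frac1{\|\ba\|}\int_\RR\rid_\psi f(\ba,b)\,\eta(\ba\cdot\xx-b)\dd b=\int_{\RR^m}f(\yy)\,\Phi(\ba\cdot(\xx-\yy))\dd\yy.\label{eq:inner}
\end{align}
Integrating \eqref{eq:inner} over $B_A$ against $(1-\|\ba\|^2/A^2)^\lambda\dd\ba$ gives the \emph{Riesz mean} of order $\lambda\ge0$,
\begin{align}
I_A^\lambda f=k_A*f,\qquad k(\xx)=k[\Phi](\xx):=\int_{B_1}(1-\|\ba\|^2)^\lambda\,\Phi(\ba\cdot\xx)\dd\ba.\label{eq:kernel}
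\end{align}
In particular, $D_{\rho,A}\rid_\psi f=I_A^0f-I_\rho^0f$.
A pair $(\psi,\eta)\in\cS_0\times\cS'$ is \emph{admissible} if
\begin{align}
K_{\psi,\eta}:=(2\pi)^{m-1}\int_\RR\frac{\overline{\widehat\psi(\zeta)}\,\widehat\eta(\zeta)}{|\zeta|^m}\dd\zeta\neq0.\label{eq:K}
\end{align}
The integral is the action of $\widehat\eta$ on a function in $\cS$, so it is always finite.

\subsection{Two Obstructions}
The first example shows that \cite[Th.~5.6]{SM} needs an additional hypothesis.

\begin{eg}\label{eg:diverge}
Let $m=1$ and $\eta(z)=z\sin z$, and let $\widehat\psi\in\cD(\RR\setminus\{0\})$ equal $1$ near $\pm1$.
Then $\widehat\eta=\pi(\delta_1'-\delta_{-1}')$ vanishes near $0$ and $K_{\psi,\eta}=2\pi$, so the pair is also admissible in the sense of \cite{SM}.
For $\lambda=0$ we have $\Phi=\eta$ and $k(x)=2x^{-1}\sin x-2\cos x$. Hence, for even $f$,
\[
I_A^0f(x)=\int_{-A}^A\widehat f(\xi)e^{i\xi x}\dd\xi-2A\widehat f(A)\cos Ax.
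\]
Take $f(x)=\chi(x)\sum_{j\ge1}j^{-2}\cos2^jx$, where $\chi\in\cD$ is even, $\widehat\chi\ge0$ and $\widehat\chi(0)>0$.
Then $f\in\cX$, so the first term is bounded.
But $\widehat f(A)\gtrsim j^{-2}$ on an interval of fixed length about $2^j$.
Thus $\drid_\eta\rid_\psi f(x)$ diverges at every $x$.
\end{eg}
The proof in \cite{SM} interchanges the limit with an integral over $\xxi$.
That step is valid when the integrand of \eqref{eq:K} is an integrable function, as it is for the activation functions tabulated there.

The second example shows that a fixed ridgelet is insufficient beyond $\cS'$.

\begin{eg}\label{eg:fixed}
Let $m=1$, $\lambda=0$, $\eta(z)=e^{z^2}$ and $\psi\in\cD$, and suppose that $\drid_\eta\rid_\psi f(0)$ exists for all $f\in\cD$.
Then $\int k(y)f(y/A)\dd y$ is bounded for $A\ge1$.
By the Banach--Steinhaus theorem and a dyadic partition of unity, $k$ is tempered.
Now $(zk)'=\Phi+\widetilde\Phi=e^{z^2}E(z)$ with $E$ entire of exponential type.
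So $E$ is a Gaussian times a tempered distribution, and $\widehat E$ is entire.
For $\varphi\in\cD$, the function $E*\varphi$ has exponential type and polynomial growth on $\RR$, so $\widehat E\widehat\varphi$ has compact support by the Paley--Wiener theorem.
Therefore $E=0$ and $k=0$, that is, $\drid_\eta\rid_\psi=0$.
\end{eg}

\section{Reconstruction Formula for Arbitrary Distributions}\label{sec:all}
In view of Example~\ref{eg:fixed}, we let the ridgelet depend on the scale $r=\|\ba\|$.
To handle growth at infinity, we also cut $f$ into the pieces $f_l:=f\ind_{B_l\setminus B_{l-1}}$, $l\ge1$.
Let $\Psi=(\psi_{l,r})$ be a family in $\cD(\RR)$ with finitely many nonzero members for each $r>0$, and put
\begin{align}
\rid_\Psi f(\ba,b):=\sum_{l\ge1}\rid_{\psi_{l,\|\ba\|}}f_l(\ba,b).
\end{align}

\begin{thm}[Reconstruction Formula]\label{thm:I}
Let $\eta\in\cD'(\RR)$ be of type I, and let $1\le w_1\le w_2\le\cdots$.
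There is a family $\Psi$, depending only on $m$, $\eta$ and $(w_n)$, with the following property.
For every $f\in L^1_{\rm loc}(\RR^m)$ with $\int_{B_n}|f|=O(w_n)$, the function $\rid_\Psi f$ is a coefficient supported in a fixed bounded set, and
\begin{align}
\drid_\eta\rid_\Psi f(\xx)=f(\xx)
\end{align}
at every Lebesgue point of $f$.
The limit exists in $L^p_{\rm loc}$ if $f\in L^p_{\rm loc}$ with $1\le p<\infty$, and locally uniformly if $f$ is continuous.
\end{thm}
Appendix~\ref{app:I} contains the proof.
Each locally integrable function satisfies the hypothesis for some $(w_n)$.
The choice $w_n=n^m$ gives one linear transform for all the spaces $L^p$, $1\le p\le\infty$.

\begin{thm}[Exceptional Activation Functions]\label{thm:exp}\leavevmode
\begin{enumerate}
\item[(a)] If $\eta$ is of type II, then every $f\in\cX$ is represented on $\RR^m$, but some continuous function with compact support is not represented on $B_1$.
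\item[(b)] If $\eta$ is of type III, then some $f\in\cX$ with compact support is not represented on $B_1$.
\end{enumerate}
\end{thm}
See Appendix~\ref{app:exp} for the proof.
The negative statements exclude all coefficients, including those that depend nonlinearly on $f$.
Together, the two theorems give the following.

\begin{cor}[Classification]
Let $\eta\in\cD'(\RR)$. Every continuous function is represented on $\RR^m$ if and only if $\eta$ is of type I.
Every $f\in\cX$ is represented on $\RR^m$ if and only if $\eta$ is of type I or II.
\end{cor}

\section{Reconstruction Formula for a Fixed Ridgelet}
We return to tempered $\eta$ and the transform $\rid_\psi$.
By \eqref{eq:kernel}, the functional $f\mapsto I_A^\lambda f(\xx)$ extends continuously from compactly supported functions to $L^p$ exactly when $k\in L^{p'}$.
We then define $I_A^\lambda f=k_A*f$ on $L^p$ by this extension.

\begin{dfn}
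Let $1\le p<\infty$. An admissible pair \emph{reconstructs $L^p$ at order $\lambda$} if $k\in L^{p'}$ and
$I_A^\lambda f\to K_{\psi,\eta}f$ a.e.\ as $A\to\infty$, for every $f\in L^p(\RR^m)$.
\end{dfn}
Since $|I_\rho^0f|\le\rho^{m/p}\|k\|_{p'}\|f\|_p\to0$ as $\rho\to0$, order $0$ is the formula \eqref{eq:SM} itself.

\subsection{Structure of the Kernel}
Let $\cK_s$ be the Hilbert space of radial functions $h$ with spectrum in $\{1/8\le\|\xxi\|\le2\}$ and $\|h\|_{\cK_s}:=\|\widehat h\|_{H^s}<\infty$.

\begin{prop}[Structure of the Kernel]\label{prop:structure}
Let $s:=\lambda+1-t\ge1/2$.
\begin{enumerate}
\item[(a)] For $(\psi,\eta)\in\cS_0\times\cW_t$ we have $k=\sum_{j\in\mathbb Z}(\varphi^j+h^j)_{2^j}$, where
\[
\widehat{\varphi^j}\in\cD(B_1),\quad|\varphi^j(\xx)|\le c_j\jb{\xx}^{-m-1},\quad\|h^j\|_{\cK_s}\le c_j,\quad\sum_j\widehat{\varphi^j}(0)=K_{\psi,\eta},
\]
and $c_j=O(2^{-N|j|})$ for every $N$.
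\item[(b)] For each $h\in\cK_s$ there is an admissible pair in $\cS_0\times\cW_t$ with $k-h\in\cS(\RR^m)$.
\end{enumerate}
\end{prop}
We prove this in Appendix~\ref{app:structure}.
Part (b) shows that the description in (a) loses nothing, and this is what makes the next theorem exact.

\subsection{Critical Index}
Put
\begin{align}
\gamma(p):=\max\Big\{\frac mp-\frac{m+1}2,\ -\frac12,\ \frac m2-\frac mp-1\Big\}.
\end{align}

\begin{thm}[Critical Index]\label{thm:index}
Let $t\in\RR$ and $\lambda\ge0$.
\begin{enumerate}
\item[(a)] Every admissible pair in $\cS_0\times\cW_t$ reconstructs $L^p$ at order $\lambda$ if and only if
\begin{align}
\lambda\ge t+\gamma(p)\quad(1\le p<2),\qquad\qquad\lambda>t+\gamma(p)\quad(2\le p<\infty).\label{eq:index}
\end{align}
\item[(b)] If $\lambda>t-1/2$, then for every such pair $I_A^\lambda f\to K_{\psi,\eta}f$ uniformly for $f\in\cX$, and in $L^2$ for $f\in L^2$.
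If $\lambda\le t-1/2$, then for some such pair $I_A^\lambda$ is unbounded on $L^2$, and $I_A^\lambda f$ diverges on a set of positive measure for some $f\in\cX$.
\end{enumerate}
\end{thm}
The proof occupies Appendices~\ref{app:suff} and~\ref{app:nec}.
For $\lambda=0$, part (b) says that \eqref{eq:SM} holds throughout $\cS_0\times\cW_t$ precisely when $t<1/2$.
In that range the $L^2$ formula needs no decomposability assumption.

\section{Examples of Unbounded Activation Functions}\label{sec:examples}
Differentiation is a bijection of $\cS_0$, so $\eta\in\cW_t$ if and only if $\eta'\in\cW_t$.
Below, $\psi\in\cS_0$ is any ridgelet admissible with $\eta$.
One exists whenever $\eta\in\cS'$ is not a polynomial, because the spectrum of $\eta$ then contains a nonzero point.

\begin{eg}
The ReLU, the truncated powers, the softplus, the logistic function and Dirac's $\delta$ each have a derivative that is compactly supported or belongs to $\cS$.
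Hence they lie in every $\cW_t$, and \eqref{eq:SM} holds on $L^p$ for all $1\le p<\infty$.
\end{eg}

\begin{eg}
If some derivative of $\eta$ is a finite measure, then $\eta\in\cW_0$.
This covers all bounded monotone sigmoids and all convex Lipschitz functions, however slowly they approach their asymptotic behavior.
For them \eqref{eq:SM} holds on $L^p$ when
\[
\frac{2m}{m+1}\le p<\frac{2m}{m-2},
\]
where the upper bound is read as $\infty$ if $m\le2$.
\end{eg}

\begin{eg}
If $|\eta(z)|\lesssim\jb{z}^\kappa$, then $\eta\in\cW_t$ for $t>\kappa+1/2$.
So $L^2$ is reconstructed at every order $\lambda>\kappa$, and all $L^p$ with $1\le p<\infty$ at every order $\lambda>\kappa+m/2$.
Each tempered distribution is a derivative of such a function.
Therefore \emph{every} admissible pair reconstructs all these spaces at some finite order.
\end{eg}

\section{Concluding Remarks}
Polynomials are the only obstruction to approximation by neural networks, whereas exponential polynomials are the only obstruction to exact reconstruction of continuous functions.
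The growth of the activation function plays no role once the ridgelet may vary with the scale.
With a fixed ridgelet, each additional power of growth costs exactly one order of summation.

Two questions remain open.
\begin{enumerate}
\item How large must the coefficient in Theorem~\ref{thm:I} be?
Our construction gives no bound on it, and the integral is an iterated improper integral, as in \cite{SM}.
Thus the theorem yields no rate for finite networks.
\item What is the critical index of an individual pair?
Theorem~\ref{thm:index} is exact for the classes $\cW_t$, but a given pair may do better.
For $\eta=\cos$ the question is the almost everywhere convergence problem for Bochner--Riesz means.
\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{thm:I}}\label{app:I}

\step{Step 1}{Profiles at small scales.}
There is a bounded open interval $U$ on which $\eta$ is not an exponential polynomial.
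Otherwise the exponential polynomials obtained on the intervals $(-n,n)$ would all coincide, by analyticity.
Hence $\eta,\eta',\eta'',\dots$ are linearly independent on $U$.
Since $\Phi^{(j)}(0)=\int\overline\psi\,\eta^{(j)}$, any finite Taylor expansion of $\Phi$ at $0$ can be prescribed by a choice of $\psi\in\cD(U)$.

Let $g$ be continuous and $L,\eps>0$.
Take a polynomial $q(z)=\sum_{j\le N}q_jz^j$ within $\eps/2$ of $g$ on $[-L,L]$, and $\psi^j\in\cD(U)$ with profile $z^j+O(|z|^{N+1})$ as $z\to0$.
The profile $\Phi_r$ of $\sum_j\overline{q_j}\,r^{-j}\psi^j$ satisfies $\Phi_r(rz)=q(z)+O(r)$ on $[-L,L]$. Thus
\begin{align}
|\Phi_r(rz)-g(z)|\le\eps\quad\text{for $|z|\le L$ and all sufficiently small $r>0$.}\label{eq:profile}
\end{align}

\step{Step 2}{Construction of $\Psi$.}
Fix a radial $G\in\cD(B_1)$ with $G\ge0$ and $\int G=1$. Put
\[
g_n(z):=\frac1{2(2\pi)^m}\int_\RR|\omega|^{m-1}\widehat G(2^{-n}\omega\be)e^{i\omega z}\dd\omega,
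\quad\text{so that}\quad\int_{\Sph}g_n(\bu\cdot\xx)\dd\bu=G_{2^n}(\xx).
\]
Let $\eps_n:=2^{-n}/w_{n+1}$ and $r_0:=1$.
At stage $n\ge1$ we are given $r_{n-1}$ and continuous functions $E_{l,n-1}$ for $l<n$, and we set $E_{n,n-1}:=0$.
By \eqref{eq:profile} we can choose $0<r_n\le r_{n-1}/2$ and ridgelets $\psi^\circ_{l,r}$, for $l\le n$ and $r\in J_n:=(r_n/2,r_n]$, whose profiles satisfy
\begin{align}
|\Phi_{l,r}(rz)-g_n(z)+E_{l,n-1}(z)|\le\eps_n,\quad|z|\le2n+2.\label{eq:stage}
\end{align}
Define $E_{l,n}(z):=E_{l,n-1}(z)+|J_n|^{-1}\int_{J_n}\Phi_{l,r}(rz)\dd r$. Then
\begin{align}
|E_{l,n}(z)-g_n(z)|\le\eps_n,\quad|z|\le2n+2.\label{eq:acc}
\end{align}
Finally let $\psi_{l,r}:=|J_n|^{-1}r^{1-m}\psi^\circ_{l,r}$ for $r\in J_n$ and $l\le n$, and $\psi_{l,r}:=0$ otherwise.

On each $J_n$ the ridgelets form a bounded continuous family in a finite-dimensional space, so $\rid_\Psi f$ is a coefficient.
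As $nr_n\le1$, it vanishes unless $\|\ba\|\le1$ and $b\in[-1,1]-U$.

\step{Step 3}{Convergence.}
Let $A\ge1$, $n\ge3$ and $r_{n+1}<\rho\le r_n$, and put $\vartheta:=|J_n\cap[\rho,1]|/|J_n|$. By \eqref{eq:inner},
\begin{gather*}
D_{\rho,A}\rid_\Psi f(\xx)=\sum_{l\le n}\int_{\Sph}\int_{\RR^m}f_l(\yy)H_l(\bu\cdot(\xx-\yy))\dd\yy\dd\bu,\\
H_l(z):=E_{l,n-1}(z)+\frac1{|J_n|}\int_{J_n\cap[\rho,1]}\Phi_{l,r}(rz)\dd r.
\end{gather*}
By \eqref{eq:stage}, and by \eqref{eq:acc} at stage $n-1$, the function $H_l$ is within $2\eps_{n-1}$ of $(1-\vartheta)\ind_{\{l<n\}}g_{n-1}+\vartheta g_n$ on $[-2n,2n]$.
Moreover $\eps_{n-1}\int_{B_n}|f|=O(2^{-n})$.
Hence, uniformly for $\xx\in B_{n-2}$,
\[
D_{\rho,A}\rid_\Psi f(\xx)=(1-\vartheta)\,G_{2^{n-1}}*f(\xx)+\vartheta\,G_{2^n}*f(\xx)+O(2^{-n}).
\]
Here we used that these two convolutions at $\xx$ depend only on $f\ind_{B_{n-1}}$.
As $\rho\to0$ we have $n\to\infty$, and the mollifications $G_{2^n}*f$ converge to $f$ in each of the three senses claimed. \qed

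\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

\step{Step 1}{Representation of $\cX$ for type II.}
Let $\zeta_0\ne0$ be a real frequency.
Some polynomial $q$ satisfies $q(\partial)\eta=e^{i\zeta_0z}$.
Take $\varphi\in\cD$ with $\widehat\varphi(\zeta_0)=1$ and put $\psi=q(\partial)\varphi$, so that $\psi*\eta=e^{i\zeta_0z}$.
By Fourier inversion, $f\in\cX$ is represented by
$\TT(\ba,b)=(|\zeta_0|/2\pi)^m\|\ba\|\widehat f(\zeta_0\ba)\psi(b)$.

\step{Step 2}{A differential equation at each scale.}
Let $\eta$ be any exponential polynomial, and let $Z$ consist of its frequencies and $0$.
For some $\mu\ge1$ the operator $\prod_{\zeta\in Z}(\partial^2+\zeta^2)^\mu$ annihilates $\eta$, and hence every $\TT(\ba,\cdot)*\eta$.
With the notation of Definition~\ref{dfn:dual}, put $v_r:=r^{m-2}\int_{\Sph}F_{r\bu}\dd\bu$. Then
\[
D_{\rho,A}\TT=\int_\rho^Av_r\dd r,\qquad L_rv_r=0\ \text{ for a.e. }r,\qquad L_r:=\prod_{\zeta\in Z}\Big(\frac{\Delta+\zeta^2r^2}{1+|\zeta|^2r^2}\Big)^\mu.
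\]
Say that $f$ is \emph{$C$-representable} on a ball $B$ if there is a jointly measurable family $(v_r)_{r>0}$ such that
\begin{itemize}
\item $\sup_B|v_r|$ is locally integrable in $r$, and $L_rv_r=0$ in $\cD'(B)$ for a.e.\ $r$;
\item all integrals $\int_\rho^Av_r\dd r$ are bounded by $C$ on $B$, and they tend to $f$ pointwise on $B$ as $\rho\to0$ and $A\to\infty$.
\end{itemize}
This notion is preserved by translations and dilations, as one sees by passing to $Nv_{Nr}(\xx_0+\xx/N)$.

\step{Step 3}{Uniform bounds.}
Let $Y$ be a Banach space continuously embedded in the bounded continuous functions, and suppose that every $f\in Y$ is represented on $B_1$.
For a representing coefficient, $\int_1^Av_r(\xx)\dd r$ is continuous in $A$ and has limits at $0$ and $\infty$.
So $\sup_{\rho,A}|D_{\rho,A}\TT|$ is finite on $B_1$.
It is lower semicontinuous, and by Baire's theorem it is bounded on some ball $B\subset B_1$ with rational center and radius.

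Thus $Y$ is a countable union of the absolutely convex sets $\{f\mid f\text{ is $C$-representable on }B\}$.
By Baire's theorem again, the closure of one of them contains a neighborhood of $0$.
Let $\xx_0$ be the center of the corresponding ball, and fix $\chi\in\cD(B_1)$ with $\chi(\xx_0)=1$.

Suppose that $F$ is bounded and continuous, and that the functions $\chi(\xx)F(N(\xx-\xx_0))$, $N\ge1$, are bounded in $Y$.
For a suitable $C$ we can approximate the $N$th of them within $1/N$ by a function that is $C$-representable on $B$.
After rescaling, we obtain
\begin{align}
\text{$F_N\to F$ locally uniformly, where $F_N$ is $C$-representable on $B_{R_N}$ and $R_N\to\infty$.}\label{eq:blowup}
\end{align}

\step{Step 4}{Splitting of the spectrum.}
Assume \eqref{eq:blowup}, and let $0=r_0<r_1<\dots<r_J=\infty$.
We claim that $F=\sum_{j=1}^JF^j$, where $F^j\in L^\infty$ has spectrum in the closed symmetric set
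\[
\Sigma_j:=\{\xxi\mid\|\xxi\|=|\zeta|r\text{ for some real }\zeta\in Z\text{ and some finite }r\in[r_{j-1},r_j]\}.
\]
Let $(v_r^N)$ be the family for $F_N$. Put $F_N^j:=\int_{r_{j-1}}^{r_j}v^N_r\dd r$ on $B_{R_N}$, as an improper integral, and $F_N^j:=0$ elsewhere.
These functions are bounded by $C$.
Along a subsequence they have weak* limits $F^j$, whose sum is $F$.

Let $\widehat\varphi\in\cD(\RR^m\setminus\Sigma_j)$.
The coefficients of $L_r$ are smooth functions of $\tau=\arctan r\in[0,\pi/2]$.
For $\xxi\ne0$, the symbol of $L_r$ vanishes only if $r<\infty$ and $\zeta^2r^2=\|\xxi\|^2$ for some $\zeta\in Z$, which forces $\zeta$ to be real.
Dividing $\widehat\varphi$ by the symbol, we therefore obtain $\varphi_r\in\cS$ with $L_r\varphi_r=\varphi$ for $r\in[r_{j-1},r_j]$, and $\varphi_r$ depends smoothly on $\tau$ in a compact interval.

Take $\theta\in\cD(B_1)$ with $\theta(0)=1$. Put $\theta^N:=\theta(\cdot/R_N)$ and $e_r:=\theta^N\varphi-L_r(\theta^N\varphi_r)$.
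Every term of $e_r$ contains a derivative of $\theta^N$, so $\|e_r\|_1+\|\partial_\tau e_r\|_1\lesssim1/R_N$.
The equation $L_rv_r^N=0$ gives $\int v_r^N\theta^N\varphi\dd\xx=\int v_r^Ne_r\dd\xx$.
Integrate this in $r$ over a compact subinterval of $(r_{j-1},r_j)$, integrate by parts, and let the subinterval grow. We get
\[
\Big|\int F_N^j\theta^N\varphi\dd\xx\Big|\le C\Big(\sup_r\|e_r\|_1+\int\|\partial_\tau e_r\|_1\dd\tau\Big)\lesssim\frac1{R_N}.
\]
Hence $\int F^j\varphi=0$, which proves the claim.

\step{Step 5}{Type III.}
Take $Y=\{f\in\cX\mid\operatorname{supp}f\subset\overline{B_1}\}$ and $F(\xx)=e^{ix_1}$.
If all of $Y$ were represented on $B_1$, Steps 3 and 4 with $J=1$ would put the spectrum of $F$ in $\Sigma_1=\{0\}$.
This is false, and (b) follows.

\step{Step 6}{Type II.}
Let $Y$ be the space of continuous functions supported in $\overline{B_1}$, and suppose that all of $Y$ is represented on $B_1$.
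Take $F(\xx)=e^{ix_1}\arctan x_1$.
As division points in Step 4, use the numbers $1/|\zeta|$ for nonzero real $\zeta\in Z$, together with one further point between any two consecutive ones.
Each $[r_{j-1},r_j]$ contains at most one of these numbers, and only as an endpoint.
So near $\be$ each $\Sigma_j$ lies on one side of the unit sphere.
By grouping terms we get $F=F^++F^-$ with $F^\pm\in L^\infty$, and a neighborhood $V$ of $\be$ in which the spectrum of $F^\pm$ lies in $\{\pm(\|\xxi\|-1)\ge0\}$.

Let $w\in\cD((-1,1))$ be even, nonincreasing on $[0,1)$, and equal to $1$ on $[-1/2,1/2]$.
Fix a small $\delta>0$, and for $0<\eps<\delta$ put
\[
\Theta(\xxi):=\Big[w\Big(\frac{\xi_1-1}\delta\Big)-w\Big(\frac{\xi_1-1}\eps\Big)\Big]\prod_{i=2}^mw\Big(\frac{\xi_i}\eps\Big).
\]
Then $\Theta\in\cD(V)$ and $\|\widehat\Theta\|_1\le2\|\widehat w\|_1^m$, so $\jb{\widehat{F^+},\Theta}$ is bounded as $\eps\to0$.

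On the support of $\Theta$ we have $|\xi_1-1|\ge\eps/2$.
For small $\eps$, the part of the support with $\xi_1<1$ lies in $B_1$, where $\widehat{F^+}=0$.
The other part lies outside $\overline{B_1}$, where $\widehat{F^+}=\widehat F$.
The Fourier transform of $\arctan$ equals $\pi e^{-\omega}/(i\omega)$ for $\omega>0$. Hence
\[
|\jb{\widehat{F^+},\Theta}|=\pi(2\pi)^{m-1}\int_0^\infty\big[w(\omega/\delta)-w(\omega/\eps)\big]e^{-\omega}\frac{\dd\omega}\omega\to\infty\quad(\eps\to0).
\]
This contradiction completes the proof of (a). \qed

\section{Proof of Proposition~\ref{prop:structure}}\label{app:structure}

\step{Step 1}{Profiles with compact spectrum.}
Let $\widehat\Phi\in\cD(\RR\setminus\{0\})$.
Insert the Fourier integral of $\Phi$ in \eqref{eq:kernel} and substitute $\xxi=\zeta\ba$. This gives
\begin{align}
\widehat{k[\Phi]}(\xxi)=(2\pi)^{m-1}\int_{|\zeta|>\|\xxi\|}\frac{\widehat\Phi(\zeta)}{|\zeta|^m}\Big(1-\frac{\|\xxi\|^2}{\zeta^2}\Big)^\lambda\dd\zeta=(\nu*\tau_-^\lambda)(\|\xxi\|^2),\label{eq:mult}
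\end{align}
where $\tau_-^\lambda:=|\tau|^\lambda\ind_{\{\tau<0\}}$, and $\nu$ is supported in $(0,\infty)$ with
\begin{align}
\nu(\tau):=\tfrac12(2\pi)^{m-1}\tau^{-\lambda-(m+1)/2}\big(\widehat\Phi(\sqrt\tau)+\widehat\Phi(-\sqrt\tau)\big).\label{eq:nu}
\end{align}
For spectra in a fixed compact subset of $\RR\setminus\{0\}$ we have $\|\nu\|_{H^{-t}}\lesssim\|\widehat\Phi\|_{H^{-t}}$.
After a smooth cutoff, $\tau_-^\lambda$ has Fourier transform $O(\jb{\omega}^{-\lambda-1})$.
Therefore $\widehat\Phi\mapsto\nu*\tau_-^\lambda$ is continuous from $H^{-t}$ to $H^s_{\rm loc}$, and to $C^\infty$ on the left of the supports.
By mollification, \eqref{eq:mult} holds for all $\widehat\Phi\in H^{-t}$ with compact support in $\RR\setminus\{0\}$.

Suppose that this support lies in $\{1/2\le|\zeta|\le2\}$.
Then \eqref{eq:mult} is smooth on $B_{1/2}$ and vanishes outside $\overline{B_2}$.
Split it with a radial cutoff in $\cD(B_{1/4})$ that equals $1$ on $B_{1/8}$.
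By (R1) we obtain $k[\Phi]=\varphi+h$ with
\begin{align}
\sup_\xx\jb{\xx}^{m+1}|\varphi(\xx)|+\|h\|_{\cK_s}\lesssim\|\jb{\cdot}^{-t}\Phi\|_2,\qquad
\widehat\varphi(0)=(2\pi)^{m-1}\int\frac{\widehat\Phi(\zeta)}{|\zeta|^m}\dd\zeta.\label{eq:piece}
\end{align}

\step{Step 2}{Part (a).}
Take $\theta\in\cD(\{1/2<|\zeta|<2\})$ with $\sum_j\theta(2^{-j}\zeta)=1$ for $\zeta\ne0$.
Put $\widehat{\psi_j}=\theta(2^{-j}\cdot)\widehat\psi$, and let $\Phi_j$ be the profile of $\psi_j$.
Since $\widehat\psi$ vanishes to infinite order at $0$ and $\infty$, the sequence $2^{N|j|}\psi_j$ is bounded in $\cS_0$ for each $N$.
In particular $\Phi=\sum_j\Phi_j$ locally uniformly.

By the closed graph theorem, $\varphi\mapsto\jb{\cdot}^{-t}(\varphi*\eta)$ is continuous from $\cS_0$ to $L^2$.
So $\|\jb{\cdot}^{-t}\Phi_j\|_2=O(2^{-N|j|})$ for each $N$.
The same holds for $\Phi^j(z):=2^{-jm}\Phi_j(2^{-j}z)$, because this rescaling costs only a fixed power of $2^{|j|}$.
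Now $k[\Phi_j]=(k[\Phi^j])_{2^j}$, and we apply \eqref{eq:piece} to $\Phi^j$.
The integral in \eqref{eq:piece} is the same for $\Phi^j$ as for $\Phi_j$, so the numbers $\widehat{\varphi^j}(0)$ add up to $K_{\psi,\eta}$.

\step{Step 3}{Part (b).}
Write $\widehat h(\xxi)=M(\|\xxi\|^2)$, with $M\in H^s$ supported in $[1/64,4]$.
Among the distributions supported in $(-\infty,0]$, the function $\tau_-^\lambda$ has a convolution inverse that is homogeneous of degree $-\lambda-2$ \cite[Ch.~I, \S~5.5]{GS}.
This inverse is smooth off $0$, and its Fourier transform is $O(|\omega|^{\lambda+1})$.
Convolving it with $M$ gives $\nu_0\in H^{-t}$ that is supported in $(-\infty,4]$, is smooth on $(-\infty,1/64)$, and satisfies $\nu_0*\tau_-^\lambda=M$.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,1/256]$ and to $1$ on $[1/128,\infty)$.
Put $\nu=\chi\nu_0+\nu_1$, where $\nu_1\in\cD((1,4))$ is chosen so that $(\nu*\tau_-^\lambda)(0)\ne0$.
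Since $\nu-\nu_0$ is smooth, $\nu*\tau_-^\lambda-M$ is smooth, and it vanishes on $(4,\infty)$.
Define an even $\widehat\Phi\in H^{-t}$ with compact support in $\RR\setminus\{0\}$ by \eqref{eq:nu}.
Set $\eta:=\Phi\in\cW_t$, and let $\widehat\psi\in\cD(\RR\setminus\{0\})$ equal $1$ near that support.
The profile of $\psi$ is $\Phi$.
By \eqref{eq:mult}, $\widehat k-\widehat h\in\cD(\RR^m)$ and $K_{\psi,\eta}=\widehat k(0)\ne0$. \qed

\section{Proof of Theorem~\ref{thm:index}: Sufficiency}\label{app:suff}
Put $s=\lambda+1-t$ and $\sigma=m|1/p-1/2|$. Condition \eqref{eq:index} reads
\begin{align}
s\ge\tfrac12+\sigma\quad(p<2),\qquad\qquad s>\max\{\tfrac12,\sigma\}\quad(p\ge2).\label{eq:s}
\end{align}

\step{Step 1}{Reduction to a maximal estimate.}
If $s>1/2$, then (R1) shows that $\widehat h$ is continuous with $\|\widehat h\|_\infty\lesssim\|h\|_{\cK_s}$.
By Proposition~\ref{prop:structure}, $\widehat k$ is bounded, continuous and integrable, it vanishes at infinity, and $\widehat k(0)=K_{\psi,\eta}$.
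Since $I_A^\lambda$ has the multiplier $\widehat k(\xxi/A)$, dominated convergence gives the first half of (b).

Assume \eqref{eq:s}.
Then $\|h\|_{p'}\lesssim\|h\|_{\cK_s}$.
For $p\le2$ this holds because $\cK_s\subset L^2\cap L^\infty$, and for $p>2$ it follows from H\"older's inequality and $s>\sigma$.
Hence $k\in L^{p'}$, and $|h_A*f|\lesssim\|h\|_{\cK_s}\|f\|_p$ for $A\le1$.
With $\mathrm M$ the Hardy--Littlewood maximal operator, Proposition~\ref{prop:structure} gives
\[
\sup_{A>0}|k_A*f|\lesssim\mathrm Mf+\cM f+\|f\|_p,\qquad\cM f:=\sup\{|h_A*f|\mid A\ge1,\ \|h\|_{\cK_s}\le1\}.
\]
Convergence is known on the dense subspace $\cS\subset L^p$.
It therefore suffices to prove that $\cM f\to0$ locally in measure as $\|f\|_p\to0$.
For $p<2$ we may assume $s=1/2+\sigma$, because $\cM$ decreases as $s$ grows.

\step{Step 2}{A trace inequality.}
For radial $g$ put $\|g\|_\flat^2:=\int_0^\infty|\widehat g(r\be)|^2\dd r$, and define
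\[
S_RF(\xx):=\sup\{|g*F(\xx)|\mid g\in L^2\text{ radial},\ \operatorname{supp}g\subset B_R,\ \|g\|_\flat\le1\}.
\]
Let $F\in L^2$, and let $E_rF(\xx)$ be the surface integral of $\widehat F(\xxi)e^{i\xxi\cdot\xx}$ over $\|\xxi\|=r$.
Polar coordinates and the Cauchy--Schwarz inequality give $(S_RF)^2\lesssim\int_0^\infty|E_rF|^2\dd r$.

Divide the sphere into $2m$ pieces, on each of which one of the inequalities $\pm\xi_i\ge r/\sqrt m$ holds.
Each piece is a graph with Jacobian at most $\sqrt m$.
Applying Plancherel's theorem on the hyperplanes $x_i=\text{const}$, we get $\int_B|E_rF|^2\lesssim L\int_{\|\xxi\|=r}|\widehat F|^2$ for any ball $B$ of radius $L$. Hence
\begin{align}
\int_B(S_RF)^2\lesssim L\|F\|_2^2,\qquad\qquad\|S_RF\|_2^2\lesssim R\|F\|_2^2.\label{eq:trace}
\end{align}
The second estimate follows from the first by covering $\RR^m$ with balls of radius $R$, since $S_RF(\xx)$ depends only on the values of $F$ within distance $R$ of $\xx$.

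\step{Step 3}{A square function.}
Let $P\in\cD(B_1)$ be the Laplacian of a narrow nonnegative radial bump, so that $\widehat P(0)=0$ and $\widehat P\ne0$ for $0<\|\xxi\|\le5$.
Write $\Pi_jf:=P_{2^j}*f$ and
\[
\cG f:=\Big(\sum_{j,n\ge0}2^{j-2ns}\,(S_{2^{n-j}}\Pi_jf)^2\Big)^{1/2}.
\]
By \eqref{eq:trace} and $s>1/2$, we have $\|\cG f\|_2^2\lesssim\sum_j\|\Pi_jf\|_2^2\lesssim\|f\|_2^2$.

We claim that $\cM f\lesssim\cG f$.
Let $\|h\|_{\cK_s}\le1$ and $2^j\le A<2^{j+1}$.
Dividing by $\widehat P$, we write $h_{A/2^j}=g*P$, where $g$ is radial, has spectrum in $\{1/8\le\|\xxi\|\le4\}$, and satisfies $\|\jb{\cdot}^sg\|_2\lesssim1$.
Let $(\chi^n)_{n\ge0}$ be a smooth radial dyadic partition of unity, with $\chi^n$ supported in $B_{2^n}$ and vanishing on $B_{2^{n-2}}$ for $n\ge1$.
Since $\widehat g=0$ on $B_{1/8}$, the Fourier transform of $g\chi^n$ is $O(2^{-n(s+1)})$ on $B_{1/16}$. Therefore
\[
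\|g\chi^n\|_\flat\lesssim\|g\chi^n\|_2+2^{-n(s+1)},\quad\text{and so}\quad\sum_n2^{2ns}\|g\chi^n\|_\flat^2\lesssim1.
\]
Dilation by $2^j$ multiplies $\|\cdot\|_\flat$ by $2^{j/2}$. As $g\in L^{p'}$, we may sum over $n$ to obtain
\[
|h_A*f|=|g_{2^j}*\Pi_jf|\le\sum_n2^{j/2}\|g\chi^n\|_\flat\,S_{2^{n-j}}\Pi_jf\lesssim\cG f.
\]

\step{Step 4}{The case $p\ge2$.}
On $B_1$, the terms of $\cG f$ with $n\le j$ depend only on $f\ind_{B_3}$.
They contribute $\lesssim\|f\ind_{B_3}\|_2^2\lesssim\|f\|_p^2$ to $\int_{B_1}(\cG f)^2$.
For $n>j$ and $R=2^{n-j}$, the first estimate in \eqref{eq:trace} and H\"older's inequality give
\[
\int_{B_1}(S_R\Pi_jf)^2\lesssim\int_{B_{2R}}|\Pi_jf|^2\lesssim R^{2\sigma}\|f\|_p^2.
\]
The series $\sum_{j\ge0}\sum_{n>j}2^{j(1-2s)}2^{-2(n-j)(s-\sigma)}$ converges by \eqref{eq:s}.
Thus $\|\cG f\|_{L^2(B_1)}\lesssim\|f\|_p$, and by translation the same holds on every unit ball.

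\step{Step 5}{The case $1<p<2$.}
Take the cubes of (R2).
Let $\ell(Q)$ be the side of $Q$, and let $\Omega$ be the set of $\xx$ with $\operatorname{dist}(\xx,Q)>2\sqrt m\,\ell(Q)$ for all $Q$.
Its complement has measure $\lesssim\|f\|_p^p$.
Write $f=f_0+\sum_Qf_Q$, where $f_Q$ equals $f$ minus its mean on $Q$ and vanishes elsewhere.
Then $\|\cG f_0\|_2^2\lesssim\|f_0\|_2^2\lesssim\|f\|_p^p$ and $\|f_Q\|_p^p\lesssim|Q|$.

Put $f^i:=\sum_{\ell(Q)=2^i}f_Q$.
On $\Omega$, the term $(j,n)$ of $\cG$ is unaffected by cubes with $\ell(Q)>2^{n-j}$.
By \eqref{eq:trace}, and then Young's inequality for sequences,
\begin{align*}
\int_\Omega\big(\cG(f-f_0)\big)^2&\lesssim\sum_{j,n\ge0}2^{-2n\sigma}\Big\|\sum_{i\le n-j}\Pi_jf^i\Big\|_2^2\\
&\lesssim\sum_j\Big\|\sum_{i\le-j}\Pi_jf^i\Big\|_2^2+\sum_j\sum_{i>-j}2^{-2(i+j)\sigma}\|\Pi_jf^i\|_2^2.
\end{align*}
The function $\sum_{i\le-j}\Pi_jf^i$ is bounded by a constant, because the cubes are disjoint and $\|f_Q\|_1\lesssim|Q|$.
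Also $\|\Pi_jf_Q\|_1\lesssim2^j\ell(Q)|Q|$, because $\int f_Q=0$.
Summing over $j$ with $2^j\ell(Q)\le1$, we see that the first sum is $\lesssim\sum|Q|$.

For fixed $i>-j$, the supports of the functions $\Pi_jf_Q$ with $\ell(Q)=2^i$ have bounded overlap.
Moreover $\sum_j2^{-2j\sigma}|\widehat P(2^{-j}\xxi)|^2\lesssim\|\xxi\|^{-2\sigma}$.
By (R3), the second sum is
\[
\lesssim\sum_Q\ell(Q)^{-2\sigma}\sum_j2^{-2j\sigma}\|\Pi_jf_Q\|_2^2\lesssim\sum_Q\ell(Q)^{-2\sigma}|Q|^{2/p}=\sum_Q|Q|.
\]
Hence $|\{\cG f>1\}|\lesssim\|f\|_p^p$, and by homogeneity $\cG$ is of weak type $(p,p)$.

\step{Step 6}{The case $p=1$.}
Now $s=(m+1)/2$.
Let $\|h\|_{\cK_s}\le1$, and let $H_i$ be the supremum of $|h|$ on $\{i-1\le\|\xx\|<i\}$.
The spectrum of $h$ is bounded, so $H_1\lesssim1$ and $\|\jb{\cdot}^s\nabla h\|_2\lesssim1$.
The one-dimensional Sobolev inequality in the radial variable then gives
\begin{align}
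\sum_{i\ge1}i^{2m}H_i^2\lesssim1.\label{eq:Hi}
\end{align}
We may assume $f\ge0$.
Take the cubes of (R2), and define $\Omega$ as in Step 5.
Fix $\xx\in\Omega$ and $A\ge1$.
Put $d_Q:=\operatorname{dist}(\xx,Q)$ and $\Gamma_i:=\{\yy\mid i-1\le A\|\xx-\yy\|<i\}$, so that
\[
|h_A*f(\xx)|\le A^m\sum_iH_i\int_{\Gamma_i}f.
\]

Call $Q$ large if $\ell(Q)>1/A$.
The other cubes that meet $\Gamma_i$ lie within $\sqrt m/A$ of it.
So the integral of $f$ over the part of $\Gamma_i$ outside the large cubes is $\lesssim i^{m-1}A^{-m}$.
By \eqref{eq:Hi}, these parts contribute $\lesssim\sum_ii^{m-1}H_i\lesssim1$.

For large $Q$ put $\mu_{Q,i}:=\int_{Q\cap\Gamma_i}f$.
By \eqref{eq:Hi}, the square of the remaining contribution is
\[
\lesssim\sum_i\Big(\frac Ai\Big)^{2m}\Big(\sum_Q\mu_{Q,i}\Big)^2
\le2\sum_Qd_Q^{-2m}\sum_i\mu_{Q,i}\sum_{\ell(Q')\le\ell(Q)}\mu_{Q',i}.
\]
If $Q$ meets $\Gamma_i$, then each $Q'$ contributing to the innermost sum lies in the shell $\big|\|\xx-\yy\|-d_Q\big|\le3\sqrt m\,\ell(Q)$.
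That sum is at most $2^m$ times the volume of the shell, which is $\lesssim\ell(Q)d_Q^{m-1}$.
Since $\sum_i\mu_{Q,i}\le2^m|Q|$, we obtain a bound independent of $h$ and $A$:
\[
\cM f(\xx)^2\lesssim1+\sum_Q\ell(Q)|Q|\,d_Q^{-m-1},\quad\xx\in\Omega.
\]
The integral of the last sum over $\Omega$ is $\lesssim\sum|Q|\le\|f\|_1$.
Thus $\cM$ is of weak type $(1,1)$. \qed

\section{Proof of Theorem~\ref{thm:index}: Necessity}\label{app:nec}
Suppose that \eqref{eq:s} fails.
Dilates of a kernel in $\cS$ give almost everywhere convergence on $L^p$.
By Proposition~\ref{prop:structure}(b), it therefore suffices to find $h\in\cK_s$ such that either $h\notin L^{p'}$, or $h_A*f$ diverges on a set of positive measure for some $f\in L^p$.

If $h\in L^{p'}$, then $h_A*f$ is bounded on bounded ranges of $A$, and it is continuous in $A$ when $f\in\cS$.
So by (R4), applied to rational $A$, the second alternative follows once we have $f_N\in\cS$ such that
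\begin{align}
\text{$(f_N)$ is bounded in $L^p$ and $\sup_{A\ge1}|h_A*f_N|\to\infty$ on a fixed set of positive measure.}\label{eq:bad}
\end{align}
The same is true with $\cX$ in place of $L^p$.

\step{Case 1}{$s\le1/2$.}
The classes $\cW_t$ increase with $t$, so we may assume $s=1/2$.
Take $M\ge0$ in $H^{1/2}(\RR)$, supported in $[1,2]$, with $M(r)\to\infty$ as $r\to3/2$.
A translate of the trace on a line of a cutoff of $\log\log(1/\|\xx\|)$, which belongs to $H^1(\RR^2)$, is such a function.
Let $\widehat h(\xxi)=M(\|\xxi\|)$ and $f_N(\xx)=e^{3iNx_1/2}\varphi(\xx)$, where $0\le\widehat\varphi\in\cD(B_1)$ and $\varphi\ne0$.
For $\xx\in B_1$,
\[
|h_N*f_N(\xx)|\ge\frac{\cos1}{(2\pi)^m}\int M\big(\|\tfrac32\be+\xxi/N\|\big)\widehat\varphi(\xxi)\dd\xxi\to\infty.
\]
This is \eqref{eq:bad} for every $L^p$ and for $\cX$.
Since $\widehat k$ is unbounded, the second half of (b) follows as well.

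\step{Case 2}{$p<2$ and $1/2<s<1/2+\sigma$.}
Let $\varphi\ne0$ be radial with $0\le\widehat\varphi\in\cD(\{1<\|\xxi\|<2\})$.
For $R\ge1$, let $h^R$ be the convolution of $\varphi$ with the surface measure of the sphere of radius $R$.
Then $|h^R(\xx)|\lesssim\jb{\|\xx\|-R}^{-L}$ for each $L$, so
\[
\|h^R\|_{\cK_s}\lesssim R^{s+(m-1)/2}=o(R^{m/p}),\qquad h^R(R\be)\to\int_{\be^\perp}\varphi=\frac1{2\pi}\int_\RR\widehat\varphi(\omega\be)\dd\omega>0.
\]
By the uniform boundedness principle, there are $h\in\cK_s$ and $R_N\to\infty$ with $R_N^{m/p}|h(R_N\be)|\to\infty$.
Take $\chi\in\cS$ with $\widehat\chi=1$ on $\overline{B_2}$, and put $f_N:=R_N^{m/p}\chi(R_N\cdot)$.
For $1\le\|\xx\|\le2$ and $A=R_N/\|\xx\|$ we have
\[
h_A*f_N(\xx)=R_N^{m/p-m}h_A(\xx)=\|\xx\|^{-m}R_N^{m/p}h(R_N\be),
\]
which gives \eqref{eq:bad}.

\step{Case 3}{$p>2$ and $1/2<s\le\sigma$.}
It is enough to show that $\cK_\sigma\not\subset L^{p'}$.
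Suppose the contrary; the inclusion is then continuous by the closed graph theorem.
Take $0\ne\theta\in\cD((0,1))$, and for $R\ge1$ put $\widehat{h^R}(\xxi):=R^{1/2-\sigma}\theta(R(\|\xxi\|-1))$.
By (R1) and the decay of the Fourier transform of surface measure,
\[
\|h^R\|_{\cK_\sigma}\lesssim1,\qquad\|h^R\|_2\gtrsim R^{-\sigma},\qquad|h^R(\xx)|\lesssim R^{-1/2-\sigma}\jb{\xx}^{-(m-1)/2}.
\]
So for a small fixed $c>0$, half of $\int|h^R|^2$ comes from $\|\xx\|\ge cR$.
There $|h^R|\lesssim R^{-m/p'}$, and hence $|h^R|^2\lesssim R^{-2\sigma}|h^R|^{p'}$.
It follows that $\|h^R\|_{p'}\gtrsim1$.

As $R\to\infty$, the functions $h^R$ tend to $0$ uniformly, and hence weakly in $\cK_\sigma$.
Thus for fixed $g\in\cK_\sigma$,
\[
\|g+h^R\|_{\cK_\sigma}^2=\|g\|_{\cK_\sigma}^2+\|h^R\|_{\cK_\sigma}^2+o(1),\qquad
\|g+h^R\|_{p'}^{p'}=\|g\|_{p'}^{p'}+\|h^R\|_{p'}^{p'}+o(1).
\]
The second identity is seen by approximating $g$ in $L^{p'}$ with compactly supported functions.
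Choosing $R_1,\dots,R_N$ successively large, we obtain a sum $\sum_ih^{R_i}$ with norm $\lesssim N^{1/2}$ in $\cK_\sigma$ and $\gtrsim N^{1/p'}$ in $L^{p'}$.
Since $p'<2$, this contradicts the continuity of the inclusion. \qed

\end{document}
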